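# Nearly Optimal Regret at Every Step against Adversarial Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $h$-th step regret of Wu et al. (2022) compares a learner with the best policy started from the states that the learner itself reaches at step $h$. For stochastic costs, their forward induction bounds it by the ordinary regret. We ask what it takes to keep it small at every step when the costs are adversarial. With $S$ states, $A$ actions, horizon $H\gtrsim\log^2S$, known transitions and a large number $K$ of episodes, the minimax rate is $\tilde\Theta(\sqrt{SH^2K})$ under full information and $\tilde\Theta(\sqrt{S^2AH^2K})$ under bandit feedback. Both rates exceed the ordinary minimax regret by a factor $\sqrt S$, although no single step is harder than the first. For large state spaces and polylogarithmic horizons, we determine up to a polynomial how many full-information episodes are needed for accuracy $\epsilon$. The answer, $\epsilon^{-2}\min\{S,(\log S)^{\min\{H,\log(1/\epsilon)\}}\}$, lies strictly between the answers for external regret and swap regret.

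## 1 Introduction

Regret in episodic Reinforcement Learning (RL) is measured from the initial state. It certifies that no fixed policy would have done much better over whole episodes. One may also want to know that no fixed policy would have done much better by taking over in the middle of each episode.

Wu et al. (2022) formalized this quantity as the *$h$-th step regret*. For stochastic costs, they showed by *forward induction* that a bound at step $h$ passes to step $h+1$. This gives a bound of $\tilde O(\sqrt{S^2AH^4K})$ at all steps. From it they derive their "Stable at Any Time" property, and then remove a factor $\sqrt S$ from the regret of policy optimization.

However, forward induction needs one policy that is optimal in every episode. No such policy exists when the costs are adversarial, a setting that optimistic policy optimization was designed to handle (Cai et al., 2020; Shani et al., 2020). Any single step is still easy there: the learner can freeze its policy before step $h$ and run a standard algorithm on the remaining steps. It is unclear whether one learner can do well at all steps at once.

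In this work we show that doing so has a price, and we determine it.

### 1.1 Main Contributions

The table gives minimax rates up to logarithmic factors, for $H\gtrsim\log^2S$ and polynomially large $K$. The middle column is known (Zimin & Neu, 2013; Li & Tsuchiya, 2026). The last column is proved here (Theorems 3.1 and 3.2).

| Setting | First step only | All steps |
|---|---|---|
| Full information, known transitions | $\sqrt{H^2K}$ | $\sqrt{SH^2K}$ |
| Bandit, known transitions | $\sqrt{SAH^2K}$ | $\sqrt{S^2AH^2K}$ |
| Bandit, unknown transitions | $\sqrt{SAH^3K}$ | between $\sqrt{S^2AH^2K}$ and $\sqrt{S^2AH^4K}$ |

Thus the coarse bound $\tilde O(\sqrt{S^2AH^4K})$ of Wu et al. remains attainable against adversarial costs, but its extra $\sqrt S$ can no longer be removed.

Under full information, polynomial dependence on $S$ disappears when either the horizon or the accuracy is constant. For constant $H$ we obtain regret $\sqrt K\,\mathrm{polylog}(SAK)$ at every step. In general the number of episodes is quasi-polynomial, and no bound of the form $\mathrm{poly}(H,\log SA)\,K^{1-\alpha}$ with $\alpha>0$ is possible (Corollary 3.5).

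**Algorithmic innovations:**

- We give a no-regret algorithm whose iterates have polylogarithmic *coverability*: at each step, the running maxima of their coordinates have a small sum. It charges a toll whenever a coordinate sets a new record.
- We combine such algorithms so that control rarely changes hands more than $O(\log(1/\epsilon))$ times in an episode.

**Analytical innovations:**

- We show that small regret at the early steps forces the learner's state to act as a *clock*, revealing which part of the run the current episode belongs to.
- We combine the clock with a routing network, so that one Markov comparator solves $\tilde\Omega(S)$ independent bandit problems, each with $\Omega(SA)$ arms.

### 1.2 Related Work

Adversarial MDPs have been studied through mirror descent on occupancy measures (Zimin & Neu, 2013; Rosenberg & Mansour, 2019; Jin et al., 2020), and Li & Tsuchiya (2026) obtain the optimal leading term for unknown transitions. These results concern the first step. To our knowledge, the minimax regret over all steps has not been studied.

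Our criterion is a $\Phi$-regret (Stoltz & Lugosi, 2007; Gordon et al., 2008). Its closest relatives are the causal and coarse trigger deviations of extensive-form games (Morrill et al., 2021; Anagnostides et al., 2022). The relay of Section 3 adapts the closed-form fixed point of Anagnostides et al. (2022), within the reduction of Blum & Mansour (2007). Bai et al. (2022) show that, in tree-form problems, trigger regret matches the lower bound for ordinary regret up to factors of $H$. Their deviations fire at one information set, whereas ours fire at every state of a step. Generic exponential weights over our deviations already gives $\tilde O(\sqrt{SH^3K})$ under full information, so the main content of the table is its lower bounds.

The swap regret reductions of Dagan et al. (2024) and Peng & Rubinstein (2024) give accuracy $\epsilon$ after $(\log(SA)/\epsilon)^{O(1/\epsilon)}$ episodes. This is the best earlier bound we know of with logarithmic dependence on $S$. For polylogarithmic horizons, we reduce the exponent to $O(\log(1/\epsilon))$ and show that this is optimal.

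Their lower bounds use nested time blocks, as ours do. Anagnostides et al. (2026) bound linear swap regret from below by forcing the learner to move and then punishing the movement, and we follow that outline. Those lower bounds use much larger classes of deviations and do not imply ours.

Coverability is due to Xie et al. (2023). Our toll was suggested by the pathwise form of Doob's $L\log L$ inequality (Acciaio et al., 2013).

## 2 Preliminaries

An episodic MDP has $S$ states at each of $H$ steps, $A$ actions, a step-dependent kernel $P$ and a fixed initial state $s_1$. We write $z=(t,s,a)$ for a step–state–action triple. An adversary fixes costs $c^k(z)\in[0,1]$ for all $k\in[K]$ in advance.

In episode $k$ the learner picks a Markov policy $\pi^k$, possibly at random, and visits states $s^k_1,\dots,s^k_H$. It then sees all of $c^k$ (*full information*) or only the costs on its trajectory (*bandit feedback*). Let $V^{k,\pi}_h$ be the cost-to-go of $\pi$ under $c^k$, and define

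$$\operatorname{Regret}_h(K)=\max_\pi\ \mathbb E\sum_{k=1}^K\Big(V_h^{k,\pi^k}(s_h^k)-V_h^{k,\pi}(s_h^k)\Big),$$

where $\pi$ ranges over Markov policies. If all the $c^k$ are equal, this is the expectation of the quantity of Wu et al., and forward induction gives $\operatorname{Regret}_{h+1}\le\operatorname{Regret}_h$. We study

$$\mathcal R(K)=\sup_P\ \inf_{\text{learner}}\ \sup_{c^1,\dots,c^K}\ \max_{h\in[H]}\operatorname{Regret}_h(K),$$

written $\mathcal R^{\rm full}$ or $\mathcal R^{\rm bandit}$ according to the feedback. In this definition the learner knows $P$.

**Notations and Definitions.** Let $L=\ln(3SAHK)$. An occupancy measure $q$ assigns to each triple its probability of being visited, and $q_h(s)=\sum_aq(h,s,a)$. The inner products $\langle\cdot,\cdot\rangle_{\ge h}$ and $\langle\cdot,\cdot\rangle_{<h}$ are restricted to the indicated steps.

Let $q^k$ be the occupancy measure of $\pi^k$, and let $x_\pi^{h,s}$ be that of $\pi$ started from state $s$ at step $h$. For a family $x=(x^{h,s})$, put

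$$F_h(q,x,c)=\langle q,c\rangle_{\ge h}-\sum_sq_h(s)\langle x^{h,s},c\rangle .$$

Then $\operatorname{Regret}_h(K)=\max_\pi\mathbb E\sum_kF_h(q^k,x_\pi,c^k)$.

Let $\mathcal P$ be a set of kernels that restricts each row separately to a polytope. We write $\mathcal X_{h,s}(\mathcal P)$ for the polytope of occupancy measures started from $(h,s)$, over all policies and all kernels in $\mathcal P$ (Rosenberg & Mansour, 2019).

Finally, let $D(u,x)=\sum_i(u_i\ln(u_i/x_i)-u_i+x_i)$ and

$$\mathrm{MD}(x,g;\mathcal Y)=\operatorname*{argmin}_{u\in\mathcal Y}\ \langle g,u\rangle+D(u,x).$$

Coordinates that vanish on all of $\mathcal Y$ are deleted. If $d$ coordinates remain, the *initial point* of $\mathcal Y$ is $\mathrm{MD}(\mathbf 1/d,0;\mathcal Y)$.

## 3 Relay-OMD and Relay-Toll

Both algorithms keep an *advisor* $x^{h,s}\in\mathcal X_{h,s}(\mathcal P)$ for each step and state, and weights $w\in\mathbb R^H_{\ge0}$ with $w_1>0$. Put $W_h=w_1+\dots+w_h$.

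The *relay* of $(w,x)$ is the following process. At each step $h$, a *handover* occurs independently with probability $w_h/W_h$. If it does, the policy and kernel realizing $x^{h,s_h}$ run the process until the next handover.

The relay's occupancy measure $q$ is computed by a forward pass. It is also the occupancy measure of the Markov policy $\pi_t(a|s)\propto q(t,s,a)$ under a kernel in $\mathcal P$, namely the conditional law of the relay's next state given $(t,s,a)$.

> **Algorithm 1: Relay-OMD**
>
> Let $\mathcal Y_k=\{(Hw,(w_hx^{h,s})_{h,s}):w\in\Delta_H,\ x^{h,s}\in\mathcal X_{h,s}(\mathcal P^k)\}$, a polytope. Let $y^1$ be the initial point of $\mathcal Y_1$. For $k=1,\dots,K$:
>
> 1. Read $(w^k,x^k)$ from $y^k$. Compute the occupancy measure $\hat q^k$ of their relay and play its Markov policy.
> 2. Form a cost estimate $\hat c^k\ge0$.
> 3. Let $g^k$ equal $\langle\hat q^k,\hat c^k\rangle_{<h}/H$ on the coordinate $Hw_h$, and $\hat q^k_h(s)\hat c^k(z)$ on the coordinate $w_hx^{h,s}(z)$.
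> 4. Set $y^{k+1}=\mathrm{MD}(y^k,\eta g^k;\mathcal Y_{k+1})$.

If $P$ is known, we take $\mathcal P^k=\{P\}$, so that $\hat q^k=q^k$. The estimate is then $\hat c^k=c^k$ under full information, and $\hat c^k(z)=c^k(z)\mathbf 1[z\text{ visited}]/q^k(z)$ under bandit feedback, with $0/0=0$. Appendix B.2 gives the choices for unknown $P$.

The second algorithm assumes known $P$ and full information.

> **Algorithm 2: Relay-Toll**, with an integer $r\ge1$ and $\gamma=2^{-r/2}$
>
> For $k=1,\dots,K$:
>
> 1. Let $\omega^k\in\Delta_H$ satisfy $\omega^k_h\propto\exp\big(\frac1H\sqrt{2\ln H/K}\sum_{j<k}F_h(q^j,x^j,c^j)\big)$.
> 2. Set $w^k=\omega^k+(\gamma,0,\dots,0)$ and play the Markov policy of the relay of $(w^k,x^k)$.
> 3. Let $\alpha^k_h(s)$ be the probability that the relay is in $s$ at step $h$ after at most $r$ handovers in steps $1,\dots,h-1$.
> 4. Update each advisor $(h,s)$ with cost $c^k$ and weight $\alpha_k=\alpha_h^k(s)$.
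>
> **Advisor on $\mathcal X=\mathcal X_{h,s}(\{P\})\subset[0,1]^d$.** Epoch $e=0,1,\dots$ has step size $\eta_e=S2^{-e}$. It starts from the initial point of $\mathcal X$, with records $\mu=\mathbf 1/d$. An update is:
>
> - Coordinatewise, set $\mu'=\max\{\mu,x^k\}$ and $\tau^k=1-\mu/\mu'$. Then set $\mu\leftarrow\mu'$.
> - Set $x^{k+1}=\mathrm{MD}(x^k,\ \eta_e\alpha_kc^k+\tau^k/2;\ \mathcal X)$.
> - End the epoch if (i) $\eta_e^2\sum\alpha_j^2>L$, the sum being over this epoch, or else if (ii) $\|\mu\|_1\ge48HL$.

Both algorithms solve only convex programs of polynomial size. Our first two results give the tabular rates.

**Theorem 3.1 (Regret bound).** *Take $\eta=\sqrt{SL/K}$ under full information and $\eta=\sqrt{L/(AK)}$ under bandit feedback. Then for every $h$, the $h$-th step regret of Relay-OMD is at most*

- *(a) $8\sqrt{SH^2KL}$, with known $P$ and full information;*
- *(b) $8\sqrt{S^2AH^2KL}$, with known $P$ and bandit feedback;*
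- *(c) $O(\sqrt{S^2AH^4KL}+S^2AH^4L)$, with unknown $P$ and bandit feedback.*

**Theorem 3.2 (Lower bound).** *There is an absolute constant $C$ such that, if $S\ge C$, $A\ge2$, $H\ge6\log_2^2S$ and $K\ge S^CAH^2$, then*

$$\mathcal R^{\rm full}(K)\ge\frac{\sqrt{SH^2K}}{C\ln S},\qquad\mathcal R^{\rm bandit}(K)\ge\frac{\sqrt{S^2AH^2K}}{C\ln^2S}.$$

*The hard instances have deterministic transitions.*

The next two results concern large state spaces.

**Theorem 3.3 (Logarithmic dependence on $S$).** *For every $h$, Relay-Toll satisfies*

$$\operatorname{Regret}_h(K)\le28\,(10HL)^{\min\{h-1,\,r\}}\sqrt{H^2KL}+3\cdot2^{-r/2}HK .$$

For constant $H$ and $r\ge\log_2K$, this is $\sqrt K\,\mathrm{polylog}(SAK)$. The power of the logarithm must grow with the horizon, as the following theorem shows with $m\approx\frac12\log_2S$.

**Theorem 3.4 (The logarithms multiply).** *Let $m\ge2$ and $n\ge1$ be integers. If $S\ge2^mm^n$, $A\ge2^{m-1}$, $H\ge4n$ and $K\ge m^n$, then*

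$$\mathcal R^{\rm full}(K)\ge\frac1{200}\Big(\frac{\sqrt m}{729}\Big)^n\sqrt{H^2K}.$$

**Corollary 3.5 (Number of episodes).** *Let $K^*(\epsilon)$ be the least $K$ with $\mathcal R^{\rm full}(K)\le\epsilon HK$. Fix $b>0$. For all sufficiently large $S=A$, all $4\le H\le\ln^bS$ and all $0<\epsilon\le10^{-6}$,*

$$\ln K^*(\epsilon)=\Theta_b\Big(\ln\tfrac1\epsilon+\min\big\{\ln S,\ \ H\ln\ln S,\ \ \ln\tfrac1\epsilon\cdot\ln\ln S\big\}\Big).$$

Section 5 proves the lower bounds. The other proofs are in the appendices.

## 4 Technique Overview

**Why Forward Induction Fails.** The comparator at step $h$ is a fixed policy, but it starts from the learner's state. Suppose the learner occupies $M$ different states during $M$ different periods. Then the comparator can act differently in each period, and against random costs it gains about $M\sqrt{K/M}=\sqrt{MK}$. The learner would therefore like its state to carry little information about the episode number.

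**Forcing a Clock.** Regret at the earlier steps prevents this. The adversary reveals a secret word letter by letter and rewards the states that agree with the revealed prefix, as in Littlestone's (1988) mistake trees. The learner must track the prefix but cannot guess the next letter. So the length of its agreement with the secret tells the time. The comparator of the next stage can decode this time, and the learner must keep up with it. Repeating the construction inside each period multiplies the number of periods.

**Coverability and Few Handovers.** The advisors of step $h$ have total regret about $H\sqrt{LK\sum_s\max_kq_h^k(s)}$, so we control the sum of running maxima. An advisor's total toll equals the growth of its running maxima, while a fixed comparator pays at most $HL$. As a result, each handover multiplies the coverability by at most $\mathrm{poly}(H,L)$. The extra weight $\gamma$ on the first step makes more than $2\log_2(1/\gamma)$ handovers unlikely.

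## 5 Proof of Theorems 3.2 and 3.4

We work with rewards $1-c$, and unspecified rewards are zero. All transitions are deterministic, and surplus actions duplicate existing ones.

Fix a learner, and let $R$ be its worst-case value of $\max_h\operatorname{Regret}_h(K)$. Our adversary draws the whole reward sequence at random in advance. A comparator may depend on that draw: its regret is at most $R$ for each draw, and hence on average.

**The clock.** The parameters are integers $B\ge2$, $m_1,\dots,m_n\ge2$ and $\kappa\ge1$, and numbers $\lambda_1,\dots,\lambda_{2n}\in(0,1]$. Put $M_l=m_1\cdots m_l$, $M_0=1$ and $M=M_n$. We assume that $M$ divides $K$. For other $K\ge M$, we use the largest multiple of $M$ below $K$, which is at least $K/2$, and pad with zero rewards.

An episode passes through checkpoints $0,1,\dots,2n$ and then through a *tail*. Checkpoint $2l$ has state set $[M_l]$, identified with $[M_{l-1}]\times[m_l]$.

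- From state $i$ of checkpoint $2l-2$, the agent chooses a word $v\in[B]^{m_l-1}$ and moves to state $(i,v)$ of checkpoint $2l-1$.
- From $(i,v)$, it chooses $j\in[m_l]$ and moves to state $(i,j)$ of checkpoint $2l$.

A choice is made either in a single step or through a binary tree whose inner nodes are private to the state where it starts. The agent stays at each checkpoint $t\ge1$ for $\kappa$ steps, and it begins its next choice in the last of them. Call that step $h_t$, with $h_0=1$.

Split $[K]$ into nested blocks. The only block of level $0$ is $[K]$, and block $i$ of level $l-1$ consists of $m_l$ consecutive equal blocks $(i,j)$ of level $l$. Draw independent uniform secrets $\sigma_{l,i}\in[B]^{m_l-1}$. During block $(i,j)$ of level $l$, the following states are *lit*:

- at checkpoint $2l-1$, every $(i,v)$ such that $v$ agrees with $\sigma_{l,i}$ on the first $j-1$ letters;
- at checkpoint $2l$, the state $(i,j)$.

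A lit state of checkpoint $t$ pays $\lambda_t$ per step. Let $p_t$ be the probability that the learner's state at checkpoint $t$ is lit, averaged over episodes. The initial state counts as lit, so $p_0=1$.

The tail's rewards are independent of the secrets and use fresh noise in every episode. We say that the tail has *spread* $\zeta$ if the tail reward of every policy, averaged over that episode's noise, lies in one fixed interval of length $\zeta$.

**Lemma 5.1 (The learner must follow the clock).** *For $t=1,\dots,2n$,*

$$\Big(1-\frac1B\Big)\lambda_tp_{t-1}\le\sum_{u\ge t}\lambda_up_u+\frac{\zeta+R/K}{\kappa}.$$

*Proof.* We exhibit a comparator that takes over at step $h_{t-1}$ and is lit at checkpoint $t$ with average probability at least $(1-1/B)p_{t-1}$.

If $t=2l-1$, the comparator chooses $\sigma_{l,i}$ from state $i$. It is lit whenever the learner was lit at checkpoint $t-1$.

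If $t=2l$, then from $(i,v)$ it chooses one plus the length of the longest common prefix of $v$ and $\sigma_{l,i}$. Consider an episode of block $(i,j)$ in which the learner is lit at checkpoint $t-1$. If $j=m_l$, the comparator is lit. If $j<m_l$, it is lit unless $v$ also matches the $j$-th letter of $\sigma_{l,i}$. That letter has affected no reward so far, so it is independent of the learner's state and the earlier letters. The match therefore has conditional probability $1/B$.

The reward at step $h_{t-1}$ depends only on the state and cancels in the regret. Per episode, the comparator then collects at least $\kappa\lambda_t(1-1/B)p_{t-1}$ before the tail, while the learner collects $\kappa\sum_{u\ge t}\lambda_up_u$. In the tail the learner gains at most $\zeta$ on the comparator. The overall difference is at most $R/K$. ∎

### 5.1 A warm-up: equal rewards

In the *sign tail*, the agent moves from state $i\in[M]$ to one of two absorbing states $(i,\pm)$ and stays there for the remaining $H'=H-h_{2n}$ steps. Let $\xi_1,\dots,\xi_K$ be independent uniform signs. In episode $k$, state $(i,\pm)$ pays $(1\pm\xi_k)/2$ per step if $k$ lies in block $i$ of level $n$, and $1/2$ otherwise. The spread is zero.

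**Lemma 5.2 (A clock is costly).** *With the sign tail, $R\ge\frac14H'p_{2n}^3\sqrt{MK}$.*

*Proof.* Let $T=K/M$. For $k$ in block $i$, let $a_k$ be the probability, given the adversary's draw, that the learner reaches state $i$ of checkpoint $2n$. It depends only on the secrets and $\xi_1,\dots,\xi_{k-1}$. Put $Z_i=\sum_ka_k\xi_k$ and $\bar a_i=\frac1T\sum_k\mathbb Ea_k$, with both sums over block $i$.

On average the learner earns $H'K/2$ in the tail. The comparator that picks the sign of $Z_i$ at state $i$ earns $\frac{H'}2\sum_i\mathbb E|Z_i|$ more.

We have $\mathbb EZ_i^2=\sum_k\mathbb Ea_k^2\ge T\bar a_i^2$. The $j$-th term of $Z_i$ increases the fourth moment by at most $6(j-1)+1$, so $\mathbb EZ_i^4\le3T^2$. By Hölder's inequality,

$$\mathbb E|Z_i|\ge(\mathbb EZ_i^2)^{3/2}(3T^2)^{-1/2}\ge\bar a_i^3\sqrt{T/3}.$$

The $\bar a_i$ average to $p_{2n}$, so Jensen's inequality finishes the proof. ∎

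*Proof of Theorem 3.4.* Take $B=2$, $m_l=m$, $\lambda_t=1$ and $\kappa=\lfloor H/(4n)\rfloor\ge H/(8n)$. Use single-step choices and the sign tail. The assumed numbers of states and actions suffice, and $H'=H-1-2n\kappa\ge H/4$.

Put $\delta=R/(\kappa K)$ and $Y_t=\sum_{u\ge t}p_u$. Lemma 5.1 gives $p_{t-1}\le2Y_t+2\delta$, that is, $Y_{t-1}+\delta\le3(Y_t+\delta)$. Since $Y_0\ge1$, we get $p_{2n}+\delta\ge9^{-n}$.

If $\delta\ge9^{-n}/2$, then $R\ge9^{-n}HK/(16n)$. Otherwise $p_{2n}\ge9^{-n}/2$ and we apply Lemma 5.2. As $K\ge M$, both cases give $R\ge729^{-n}H\sqrt{MK}/128$. Rounding $K$ loses at most a factor $\sqrt2$. ∎

### 5.2 How to keep the clock accurate

For Theorem 3.2 we need nearly $S$ blocks and a constant lower bound on $p_{2n}$. Let

$$\ell=\lfloor\log_2S\rfloor,\qquad N=2^\ell,\qquad B=32\ell,\qquad\kappa=1,\qquad\lambda_t=B^{-t}.$$

Let $m_l$ be the largest integer with $M_{l-1}B^{m_l}\le N$, and keep adding levels as long as $m_l\ge2$. For large $S$ this gives $1\le n\le\ell$ and

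$$N/B^2<M\le N/B .$$

Make all choices through binary trees. Since $m_l\le\ell<B$, level $l$ uses at most $M_{l-1}B^{m_l-1}m_l\le N$ states per step. Each tree has depth at most $\ell$, so $h_{2n}\le1+2\ell^2\le H/2$.

In fact $n=O(\ell/\log\ell)$. At most $2\ell/\log_2\ell$ levels have $m_l\ge\sqrt\ell$. At the first level with $m_l<\sqrt\ell$, we have $N/M_{l-1}<B^{\sqrt\ell+1}$. Each level at least doubles $M_l$, so at most $(\sqrt\ell+1)\log_2B$ levels remain. Consequently $B^{2n+1}\le S^{O(1)}$.

We may assume $R\le\sqrt{S^2AH^2K}$, since otherwise both claims hold. Both of our tails have $\zeta\le\sqrt{S^2AH^2/K}$. For a large enough $C$, the condition $K\ge S^CAH^2$ then gives $\zeta+R/K\le B^{-2n-1}$. Dividing Lemma 5.1 by $\lambda_t$,

$$p_t\ge\Big(1-\frac1B\Big)p_{t-1}-\frac1{B-1}-\frac1B\ge p_{t-1}-\frac4B .$$

Hence

$$p_{2n}\ge1-8n/B\ge3/4. \tag{1}$$

With the sign tail, Lemma 5.2 gives $R=\Omega(H\sqrt{NK}/B)$. This is the full-information claim of Theorem 3.2.

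### 5.3 How to exploit bandit feedback

We use the Beneš network, a directed graph with $2\ell+1$ layers of $N=2^\ell$ nodes and out-degree two. For every bijection from its inputs to its outputs, there are node-disjoint paths joining each input to its image (Leighton, 1992, §3.2).

The tail consists of $G=\lfloor H/(4\ell+2)\rfloor$ copies of this network in sequence. The states of checkpoint $2n$ are $M$ of the inputs of the first copy. At an output, every action leads to the corresponding input of the next copy.

For each block $i$ of level $n$ and each copy $g$, plant an independent uniform output–action pair $\theta_{i,g}\in[N]\times[A]$. During block $i$, the output–action pairs of copy $g$ pay independent Bernoulli rewards. The mean is $\frac12+\Delta$ for $\theta_{i,g}$ and $\frac12$ for all other pairs, where

$$\Delta=\tfrac1{12}\sqrt{NA/T},\qquad T=K/M .$$

The spread is $G\Delta\le\sqrt{S^2AH^2/K}$, so (1) holds.

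**The learner.** We use the standard argument of Auer et al. (2002). Fix $(i,g)$, the secrets and all other planted pairs. Let $n_\theta$ count the learner's plays of $\theta$ in copy $g$ during block $i$. Let $\mathbb E_\theta$ denote expectation when $\theta_{i,g}=\theta$, and $\mathbb E_0$ expectation when nothing is planted for $(i,g)$.

Since $\Delta\le\frac14$, we have $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. The chain rule and Pinsker's inequality give

$$\mathbb E_\theta n_\theta\le\mathbb E_0n_\theta+T\sqrt{2\Delta^2\,\mathbb E_0n_\theta}.$$

As $\sum_\theta n_\theta=T$, the average of this bound over $\theta$ is at most $T(\frac1{NA}+\frac{\sqrt2}{12})\le T/4$. So the learner's expected tail reward is at most $GK/2+G\Delta K/4$.

**The comparator.** Call $(i,g)$ *clean* if no other block has the same planted output in copy $g$. This has probability at least $1-M/N\ge3/4$.

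In each copy, assign distinct outputs to the $M$ blocks, giving every clean block its planted output. Route the $M$ clock states through their assigned outputs along node-disjoint paths, and take the planted action at each clean output. Because the paths are disjoint, a single Markov policy follows all of them.

This comparator gains $\Delta$ in copy $g$ whenever the learner is lit at checkpoint $2n$ and the current block is clean for $g$. By (1), this has average probability at least $\frac34-\frac14$. Its tail reward is therefore at least $GK/2+G\Delta K/2$.

Subtracting,

$$R\ge\frac{G\Delta K}4=\frac G{48}\sqrt{NAMK}\ge\frac{GN}{48B}\sqrt{AK}=\Omega\Big(\frac{\sqrt{S^2AH^2K}}{\ell^2}\Big).$$

This completes the proof of Theorem 3.2. ∎

## 6 Conclusion and Future Work

Small regret at every step is free for stochastic costs. For adversarial costs it requires an extra factor $\sqrt S$ in the tabular regime, and a quasi-polynomial number of episodes in large state spaces. Three questions remain. With unknown transitions, our bounds differ by a factor $H$. For constant horizons, we know the power of the logarithm only up to a constant factor. Finally, our bandit lower bound needs $H\gtrsim\log^2S$, and we do not know the bandit rate for shorter horizons.

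## A The Relay and Mirror Descent

**Lemma A.1 (Relay identity).** *The occupancy measure $q$ of the relay of $(w,x)$ satisfies, for every triple $z$ at step $t$,*

$$W_t\,q(z)=\sum_{h\le t}w_h\sum_sq_h(s)\,x^{h,s}(z). \tag{2}$$

*Consequently $\sum_hw_hF_h(q,x,c)=0$ for every vector $c$.*

*Proof.* The last handover up to step $t$ is at step $h$ with probability $\frac{w_h}{W_h}\prod_{j=h+1}^t\frac{W_{j-1}}{W_j}=\frac{w_h}{W_t}$. This event depends only on the coins of steps $h,\dots,t$, so it is independent of $s_h$. This proves (2). Multiplying by $c(z)$ and summing over $z$ gives the second claim. ∎

**Lemma A.2 (Standard mirror descent bound).** *Let $\mathcal Y_1,\mathcal Y_2,\ldots\subset\mathbb R^d_{\ge0}$ be compact convex sets, each containing a positive point. Let $y^1$ be the initial point of $\mathcal Y_1$, and let $y^{k+1}=\mathrm{MD}(y^k,g^k;\mathcal Y_{k+1})$ with $g^k\ge0$. Then for every nonzero $u\in\bigcap_{k\le K'}\mathcal Y_k$,*

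$$\sum_{k\le K'}\langle y^k-u,g^k\rangle\le\|u\|_1\ln(d\|u\|_\infty)+1+\frac12\sum_{k\le K'}\langle y^k,(g^k)^2\rangle .$$

*Proof.* The iterates are positive, and $y^{k+1}$ is the $D$-projection of $\tilde y^k=y^ke^{-g^k}$ onto $\mathcal Y_{k+1}$. From $e^{-g}\le1-g+g^2/2$ we get

$$D(u,\tilde y^k)-D(u,y^k)\le\langle u-y^k,g^k\rangle+\tfrac12\langle y^k,(g^k)^2\rangle .$$

Projecting onto a convex set that contains $u$ does not increase $D(u,\cdot)$. Sum over $k$ and use $D(u,\mathbf 1/d)\le\|u\|_1\ln(d\|u\|_\infty)+1$. ∎

## B Missing Proofs for Section 3

### B.1 Proof of Theorem 3.1(a) and (b)

Fix $h$ and $\pi$. Let $u$ be the point that puts all of $w$ on step $h$ and has advisors $x_\pi$. It lies in $\mathcal Y_k$ whenever $P\in\mathcal P^k$. We have $\|u\|_1\le2SH$, $\|u\|_\infty\le H$ and $d\le2S^2AH^2$. So the first two terms in Lemma A.2 total at most $7SHL$.

By Lemma A.1, $\langle y^k,g^k\rangle=\langle\hat q^k,\hat c^k\rangle$. Hence $\langle y^k-u,g^k\rangle=F_h(\hat q^k,x_\pi,\hat c^k)$.

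All of our estimates satisfy $\langle\hat q^k,\hat c^k\rangle\le H$. So the coordinates $Hw$ contribute at most $H$ to $\langle y^k,(g^k)^2\rangle$. The other coordinates contribute

$$\sum_z\hat c^k(z)^2\sum_{j,s}w^k_j\,\hat q_j^k(s)^2\,x^{k,j,s}(z)\le\langle\hat q^k,(\hat c^k)^2\rangle,$$

by (2) and because $\hat q^k_j(s)\le1$ and $W_t\le1$. Therefore, if $P\in\mathcal P^k$ for all $k\le K'$,

$$\sum_{k\le K'}F_h(\hat q^k,x_\pi,\hat c^k)\le\frac{7SHL}\eta+\frac\eta2\sum_{k\le K'}\Big(H+\langle\hat q^k,(\hat c^k)^2\rangle\Big). \tag{3}$$

Under full information the last inner product is at most $H$, which gives (a).

Under bandit feedback, let $\mathbb E_k$ condition on the history before episode $k$. Then $\mathbb E_k\langle q^k,(\hat c^k)^2\rangle\le SAH$. Also $\mathbb E_k\hat c^k\le c^k$, with equality on the support of $q^k$. So $F_h(q^k,x_\pi,c^k)\le\mathbb E_kF_h(q^k,x_\pi,\hat c^k)$, and (b) follows from (3). ∎

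### B.2 Proof of Theorem 3.1(c)

We use confidence sets and an upper bound on the occupancy measure, following Jin et al. (2020). We also cut trajectories off at rarely visited triples, a standard device that appears for example in Li & Tsuchiya (2026).

**Confidence sets.** Let $\iota=\ln(4S^2AHK^2)$ and $n_0=36SH^2\iota$. Before episode $k$, let $n(z)$ be the number of visits to $z$ and $\bar P(\cdot|z)$ the empirical law of the next state. Call $z$ *known* if $n(z)\ge n_0$. The set $\mathcal P^k$ consists of the kernels $P'$ that satisfy, for all known $z$ and all $s'$,

$$|P'(s'|z)-\bar P(s'|z)|\le\varepsilon(s'|z):=2\sqrt{\bar P(s'|z)\,\iota/n(z)}+5\iota/n(z).$$

Every $\mathcal P^k$ contains a kernel with positive entries, so the same coordinates are deleted from every $\mathcal Y_k$.

Consider $n\ge2$ i.i.d. variables in $[0,1]$ with sample variance $V$. With probability at least $1-2e^{-\iota}$, their expectation exceeds their sample mean by at most $\sqrt{2V\iota/n}+7\iota/(3(n-1))$ (Maurer & Pontil, 2009, Theorem 4). For indicators, $V\le2\bar P(s'|z)$. A union bound over both signs and over $z$, $s'$ and $n$ shows that $P\in\bigcap_k\mathcal P^k$ with probability at least $1-1/K$.

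**The estimate.** On known rows, put $P^+=\bar P+\varepsilon$ and $P^\circ=P$. On the other rows, let both be zero. Let $q^+$ and $q^\circ$ result from running the forward recursion for the occupancy measure of $\pi^k$ with $P^+$ and $P^\circ$, respectively.

Let $I(z)$ indicate that episode $k$ visits $z$ and that all its earlier triples are known, so that $\mathbb E_kI=q^\circ$. The learner uses

$$\hat c^k(z)=c^k(z)\,I(z)/U(z),\qquad U=\max\{q^+,\hat q^k\}.$$

**The bias.** Put $e(z)=6\sqrt{S\iota/n(z)}$ for known $z$, and $e(z)=2$ otherwise. Let $\mathcal E_k=\langle q^k,e\rangle$. For known $z$, the Cauchy–Schwarz inequality gives $2\sum_{s'}\varepsilon(s'|z)\le e(z)\le1/H$.

Suppose that $P\in\mathcal P^k$, so that $q^+\ge q^\circ$. Write $\|\cdot\|_{(t)}$ for the $\ell_1$ norm over the triples of step $t$. Then

$$\|\hat q^k-q^k\|_{(t)}\le\mathcal E_k,\qquad\|q^k-q^\circ\|_{(t)}\le\mathcal E_k,\qquad\|q^+-q^\circ\|_{(t)}\le3\mathcal E_k .$$

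Indeed, in each pair the two kernels differ in row $z$ by at most $e(z)$ in $\ell_1$. One step of the recursion therefore multiplies the existing error by at most the largest row sum, and adds at most $\sum_zq^k(z)e(z)$, summed over that step. The largest row sum is at most $1$ in the first two cases and at most $1+1/H$ in the third.

Now $\mathbb E_k\hat c^k=c^kq^\circ/U\le c^k$, and

$$\langle\hat q^k,c^k-\mathbb E_k\hat c^k\rangle\le\|U-q^\circ\|_1\le\|q^+-q^\circ\|_1+\|\hat q^k-q^\circ\|_1\le5H\mathcal E_k .$$

Replacing $q^k$ by $\hat q^k$ changes $F_h(\cdot,x_\pi,c^k)$ by at most $2H\mathcal E_k$. Hence

$$F_h(q^k,x_\pi,c^k)\le\mathbb E_kF_h(\hat q^k,x_\pi,\hat c^k)+7H\mathcal E_k .$$

Moreover, $\mathbb E_k\langle\hat q^k,(\hat c^k)^2\rangle\le\sum_z\hat q^k(z)q^\circ(z)/U(z)^2\le SAH$.

**Summing up.** The event that $P\in\mathcal P^j$ for all $j\le k$ is determined before episode $k$. Apply (3) up to the last such episode and take expectations. The later episodes contribute at most $HK\cdot\frac1K$. Thus

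$$\operatorname{Regret}_h(K)\le8\sqrt{S^2AH^2KL}+H+7H\,\mathbb E\sum_k\mathcal E_k .$$

Finally, $\mathbb E\sum_k\mathcal E_k$ is the expected sum of $e$ along the trajectories. A triple visited $n$ times in total contributes at most $2(n_0+1)+12\sqrt{S\iota n}$. There are $SAH$ triples and $HK$ visits, so the sum is $O(S^2AH^3\iota+H\sqrt{S^2AK\iota})$. ∎

### B.3 Proof of Theorem 3.3

**Lemma B.1 (Small regret with small coverability).** *For any weights $\alpha_k\in[0,1]$, any costs and any $u\in\mathcal X$, an advisor of Algorithm 2 satisfies*

$$\sum_k\alpha_k\langle x^k-u,c^k\rangle\le18H\sqrt L\,\|\alpha\|_2+\frac{8HL}S,\qquad\sum_z\max_kx^k(z)\le\Gamma:=98HL^2 .$$

*Proof.* Consider an initial segment of epoch $e$. Let $\rho$ be its weighted regret against $u$, and let $\mu$ be the records at its end.

A coordinate has a positive toll only if $\mu'(z)=x^k(z)$. Hence $\sum_k\langle x^k,\tau^k\rangle=\|\mu\|_1-1$. On the other hand, $\tau^k(z)\le\ln(\mu'(z)/\mu(z))$, and these bounds telescope to at most $\ln d\le L$. Hence $\sum_k\langle u,\tau^k\rangle\le HL$.

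Apply Lemma A.2, using $\frac12(\eta_e\alpha_kc^k+\tau^k/2)^2\le\eta_e^2\alpha_k^2+\tau^k/4$. After rearranging,

$$\eta_e\rho+\tfrac14\|\mu\|_1\le3HL+H\eta_e^2\sum\alpha_k^2 .$$

This gives three bounds on the regret of an epoch:

- An unfinished epoch has regret at most $4HL/\eta_e$.
- An epoch ended by rule (i) in round $k_e$ has regret at most $4HL/\eta_e+H\alpha_{k_e}$.
- An epoch ended by rule (ii) has regret at most $-8HL/\eta_e$.

Every finished epoch has $1/\eta_e\le K$. Under rule (i) this is immediate, and under rule (ii) it holds because regret is at least $-HK$. So there are at most $\log_2(SK)+2\le2L$ epochs. One round increases $\|\mu\|_1$ by at most $H$, so $\|\mu\|_1\le49HL$ throughout. Summing over epochs proves the second claim.

Let $e^*$ be the last epoch ended by rule (i), with $e^*=-1$ and $\eta_{-1}=2S$ if there is none. The epochs up to $e^*$ contribute at most $8HL/\eta_{e^*}+H\sqrt{2L}\|\alpha\|_2$.

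If some later epoch is finished, the negative regret of the last finished epoch offsets the unfinished one, so the later epochs contribute at most zero. Otherwise they contribute at most $8HL/\eta_{e^*}$. Finally, $1/\eta_{e^*}\le\max\{\|\alpha\|_2/\sqrt L,\ 1/(2S)\}$, which proves the first claim. ∎

*Proof of Theorem 3.3.* We may assume $K\ge L$, since otherwise the trivial bound $HK$ suffices. Write

$$F_h(q^k,x_\pi,c^k)=F_h(q^k,x^k,c^k)+\sum_sq_h^k(s)\langle x^{k,h,s}-x_\pi^{h,s},c^k\rangle. \tag{4}$$

**The first term.** By Lemma A.1,

$$\sum_j\omega_j^kF_j(q^k,x^k,c^k)=-\gamma F_1(q^k,x^k,c^k)\le\gamma H.$$

Exponential weights over $H$ experts with gains in $[-H,H]$, at our learning rate, has regret at most $H\sqrt{2K\ln H}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). So the first term of (4) sums to at most $\gamma HK+H\sqrt{2K\ln H}$.

**Many handovers are rare.** Let $\nu$ count the handovers after step 1. Then

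$$\mathbb E\,2^\nu=\prod_{j\ge2}\Big(1+\frac{w_j}{W_j}\Big)\le\prod_{j\ge2}\frac{W_j}{W_{j-1}}=\frac{W_H}{W_1}\le\frac2\gamma .$$

By Markov's inequality, $\Pr(\nu\ge r)\le2\gamma$. Hence $\sum_s(q^k_h(s)-\alpha_h^k(s))\le2\gamma$, and each summand is nonnegative.

**The second term.** Put $C_h=\sum_s\max_k\alpha_h^k(s)$. By the Cauchy–Schwarz inequality,

$$\sum_s\Big(\sum_k\alpha_h^k(s)^2\Big)^{1/2}\le\sum_s\Big(\max_k\alpha_h^k(s)\cdot\sum_k\alpha_h^k(s)\Big)^{1/2}\le\sqrt{C_hK}.$$

By Lemma B.1, the second term of (4) therefore sums to at most $2\gamma HK+18H\sqrt{LC_hK}+8HL$.

**Coverability.** Clearly $C_1=1$. For $h\ge2$, let $\bar r=\min\{h-1,r\}$, and define the matrices $T^k_{j,j'}(s,s')=\sum_ax^{k,j,s}(j',s',a)$.

Given that the handovers before step $h$ occur exactly at $1=j_1<\dots<j_i$, the law of $s_h$ is row $s_1$ of the product $T^k_{j_1,j_2}\cdots T^k_{j_i,h}$. By Lemma B.1, the entrywise maximum over $k$ of each factor has row sums at most $\Gamma$. So this pattern of handovers contributes at most $\Gamma^i$ to $C_h$.

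There are at most $H^{\bar r}$ patterns with $i\le\bar r$. Thus $C_h\le(H\Gamma)^{\bar r}\le(10HL)^{2\bar r}$. Adding the bounds on the two terms of (4) proves the theorem. ∎

### B.4 Proof of Corollary 3.5

**Upper bound.** Theorem 3.1(a) gives $K^*=O(S\epsilon^{-2}\ln(S/\epsilon))$. This suffices if $\epsilon\le1/S$. Otherwise it gives $K^*\le S^4$. In that case, put

$$r=\lceil2\log_2(6/\epsilon)\rceil,\qquad K_0=\big\lceil\epsilon^{-2}(C'H\ln S)^{2\min\{H,r\}+1}\big\rceil,$$

where $C'$ is a large constant. If $K_0\le S^4$, then $L=O(\ln S)$ at $K=K_0$, and Theorem 3.3 gives $K^*\le K_0$. So $K^*\le\min\{S^4,K_0\}$ in either case. Taking logarithms and using $\ln H\le b\ln\ln S$ gives the claim.

**Lower bound.** The function $\mathcal R^{\rm full}$ is nondecreasing, by padding, and subadditive, by restarting the learner. Hence $\mathcal R^{\rm full}(K)\le2\epsilon HK$ for every $K\ge K^*$. Take

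$$m=\lfloor\tfrac12\log_2S\rfloor,\qquad n=\Big\lfloor\min\Big\{\frac H4,\ \frac{\ln S}{2\ln m},\ \log_{729}\frac1{500\epsilon}\Big\}\Big\rfloor\ge1 .$$

Theorem 3.4 gives $\mathcal R^{\rm full}(m^n)\ge2.5\,\epsilon Hm^n$, so $K^*>m^n$. The quantity $n\ln m$ is at least a constant times the minimum in the statement. Finally, Theorem 3.4 with $m=2$ and $n=1$ gives $K^*=\Omega(\epsilon^{-2})$. The two bounds together prove the claim. ∎
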